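# BIT-EXACT JACOBI RECIRCULATION: THE OPTIMAL CONTRACTION THRESHOLD OVER ALL ROUNDING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jacobi recirculation evaluates a transformer with deep-to-shallow feedback in parallel rounds, and its error decays geometrically when the feedback contracts. Since stored states are rounded, one can ask for more than a small error: when do the rounds return the same bits as the sequential computation? We show that contraction is not enough, and we determine the rate that is. For hidden size $H$, the critical rate is $1/\kappa_H\sim\sqrt{\pi/(2H)}$, where $\kappa_H$ is the mean $\ell_1$ norm of a random unit vector. Below it, stochastic rounding on randomly rotated grids makes $T$ tokens bit-exact in $O(\log T)$ rounds, for any feedback that is nearly affine at the scale of the grid. Above it, every rounding rule, including randomized vector quantizers, needs $\Omega(T/\log T)$ rounds on some affine contraction. This holds at every precision, even when the iteration starts from the rounded exact solution. With $\kappa_{H-1}$ in place of $\kappa_H$, the hard instance is a recirculated transformer with one loop layer. The proof rests on a sharp bound on how much a quantizer must stretch small perturbations.

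## 1 INTRODUCTION AND RELATED WORK

Recirculation (Mozer et al., 2026) mixes a token's deep state into one of its shallow states and rewrites its key–value cache, which makes prefill sequential. Anonymous (2026) parallelizes it by Jacobi iteration and gives two guarantees for the resulting cache. The iteration is exact after $T$ rounds, and under a contraction with rate $\rho<1$ its error after $k$ rounds is $O(\rho^k)$. In their experiments, the error soon levels off at the rounding scale, and greedy generations after the two kinds of prefill often differ.

For an ordinary transformer, such differences can be removed by kernels that fix the order of arithmetic (He et al., 2025). Prefill and decoding then agree bit for bit, which matters for reproducible serving and for on-policy training. It is natural to expect the same of recirculation. The first guarantee survives rounding, and the second suggests that a logarithmic number of rounds should settle every bit.

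A simple count suggests otherwise. One entry that is off by a grid step $u$ can move a later state by $\rho u$. If this movement is spread over $H$ coordinates, each crosses a rounding boundary with probability $\rho/\sqrt H$. One wrong entry thus produces about $\rho\sqrt H$ new ones. This count concerns a cubic grid, and a better quantizer might avoid the loss. We prove that none does. A random rotation replaces the factor $\sqrt H$ by about $\sqrt{2H/\pi}$, and no further gain is possible.

Convergence rates for parallel evaluation are usually derived in exact arithmetic, where stable dynamics are easy to parallelize (Song et al., 2021; Gonzalez et al., 2025). For discrete states, Liu & Yin (2022) run a Jacobi-type iteration with shared seeds and bound the spread of disagreements by total-variation influences. Our upper bound follows this approach, with a potential adapted to Euclidean contraction, and uses rotated stochastic quantization (Suresh et al., 2017). That discontinuities can sustain differences in a linearly stable system is known as stable chaos (Politi et al., 1993). Two recent preprints describe related effects of coordinatewise rounding. One derives a square-root amplification of small discrepancies (arXiv:2612.15311). The other controls hitting times of rounded gradient descent through the entrywise absolute update matrix (arXiv:2612.06845).

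The closest lower bounds that we know for general quantizers concern random partitions (Charikar et al., 1998) and simultaneous couplings (Li & Anantharam, 2019). The former bound the probability that two points are separated, without accounting for the distance between their codewords. The latter treat couplings of all distributions at once, whereas a rounding rule may choose which distributions to couple. Neither gives the threshold below.

**Contributions.** (1) We give a condition under which Jacobi recirculation is bit-exact after $O(\log T)$ rounds, for every attention pattern. (2) We prove that its constant is optimal over all rounding rules in every dimension $H\ge2$, and that recirculated transformers attain the threshold up to a factor $1+O(1/H)$. This is the main result. (3) We give an explicit contractive sliding-window transformer that needs all $T$ rounds at every precision.

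## 2 PRELIMINARIES

**Recirculation.** Fix an input of $T$ tokens, a destination layer $d$ and a source layer $s>d$. Write $x_t\in\mathbb R^H$ for the destination state of token $t$, which feedback does not affect, and $z_t\in\mathbb R^H$ for its source state. The recirculated pass builds a cache from the mixed states $\mathcal M(x_t,z_t)$. Our examples use the convex rule
$$\mathcal M(x,z)=(1-\alpha)x+\alpha\,\|x\|\,z/\|z\|,$$
where $\|\cdot\|$ is the Euclidean norm. The source pass reads this cache at earlier positions and returns new source states $\Phi(z)$. The *loop map* $\Phi$ is strictly causal, meaning that $\Phi_t$ depends only on $z_{<t}$. Its unique fixed point $z^\circ$ is the result of sequential recirculation in exact arithmetic.

**Contraction.** We call $\Phi$ a $\rho$-contraction on a set if it is $\rho$-Lipschitz there in $\|z\|_\infty=\max_t\|z_t\|$, with $0<\rho<1$. The layerwise estimates of Anonymous (2026, Lemmas B.3 and B.16) bound this Lipschitz constant by their feedback gain $\chi$.

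**Rounding rules.** An *$(R,N)$-quantizer* is a Borel map $Q:\mathbb R^H\to\mathbb R^H$ that satisfies $\|Q(y)-y\|\le R$ and takes at most $N$ values on each ball of radius $R$. An *$(R,N)$-rounding rule* is a sequence $Q_0,\dots,Q_{T-1}$ of such maps, depending measurably on a random seed that is independent of the model and the input. The maps may differ across positions and may be arbitrarily correlated. We assume nothing about their bias, their codebooks or the shapes of their cells.

## 3 BIT-EXACT JACOBI RECIRCULATION

### 3.1 Rounded recirculation as a fixed-point problem

We study an idealized setting in which only the source states are rounded and both computations use the same seed. Sequential and Jacobi recirculation then compute
$$\bar z_t=Q_t\big(\Phi_t(\bar z_{<t})\big),\qquad z^{(k+1)}_t=Q_t\big(\Phi_t(z^{(k)}_{<t})\big).$$
The *plain start* takes for $z^{(0)}$ the rounded source states of a forward pass without feedback. The *ideal start* takes $z_t^{(0)}=Q_t(z_t^\circ)$, as if the exact problem had already been solved. We are interested in
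$$K_{\rm bit}=\min\{k:z^{(k)}=\bar z\}.$$
Round $K_{\rm bit}+1$ returns the sequential cache and logits. Both starts are correct at position $0$, so causality gives $K_{\rm bit}\le T-1$, as in Lemma 1 of Anonymous (2026). Causality also makes $\bar z$ the only fixed point of the rounded map. Two equal consecutive iterates therefore certify bit-exactness.

### 3.2 Stochastic rounding with shared seeds

Given a grid step $u>0$ and an orthonormal basis $o_{t,1},\dots,o_{t,H}$ for each position, define
$$Q_t(y)=\sum_{i=1}^H u\,\big\lfloor \langle o_{t,i},y\rangle/u+U_{t,i}\big\rfloor\, o_{t,i},$$
where the $U_{t,i}$ are independent and uniform on $[0,1)$. *Coordinatewise rounding* uses the standard basis. *Rotated rounding* uses independent Haar-random bases. In both cases, $Q_t$ is drawn once and reused in every round. Both rules have $R=u\sqrt H$ and a value of $N$ that depends only on $H$.

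For $\theta$ uniform on the unit sphere of $\mathbb R^H$, put
$$\kappa_H=\mathbb E\|\theta\|_1=\frac{2\,\Gamma(H/2+1)}{\sqrt\pi\,\Gamma((H+1)/2)}=\sqrt{\frac{2H}{\pi}}\,\big(1+O(1/H)\big).$$

### 3.3 Guarantees and lower bounds

The results of this section are proved in Appendix B. The first accounts for nonlinearity at the scale of the grid. With $r=2u\sqrt H/(1-\rho)$, let
$$\eta=\max_t\sum_{j<t}\ \sup_{\|z-z^\circ\|_\infty\le r}\big\|\partial_j\Phi_t(z)-\partial_j\Phi_t(z^\circ)\big\|_{\rm op}.$$
This quantity is zero for affine maps. For a fixed $C^1$ map, it tends to zero with $u$.

**Theorem 1 (Bit-exactness below the threshold).** *Let $\Phi$ be a $C^1$ $\rho$-contraction on a ball $\|z-z^\circ\|_\infty\le E$ that contains the plain or ideal start $z^{(0)}$, where $E\ge r$. Put $q=\kappa_H(\rho+H\eta)$ and $k_0=\lceil\log(2E/r)/\log(1/\rho)\rceil$. Under rotated rounding, for every $k\ge k_0$,*
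$$\Pr(K_{\rm bit}>k)\le\frac{4TH^{3/2}}{1-\rho}\,q^{\,k-k_0}.$$
*The same bound holds for coordinatewise rounding with $\sqrt H$ in place of $\kappa_H$.*

If $E$ and $q<1$ are uniform in $T$, then $O(\log T)$ rounds suffice with probability $1-1/T$. The next theorem shows that $\kappa_H$ cannot be improved.

**Theorem 2 (No rounding rule works above the threshold).** *Fix $H$, $N$ and $\rho<1$. There is $c=c(H,N,\rho)>0$ such that the following hold for all sufficiently large $T$, every $R>0$ and every $(R,N)$-rounding rule.*

*(i) If $H\ge2$ and $\rho>1/\kappa_H$, there is a strictly causal affine $\rho$-contraction for which, from the ideal start,*
$$\Pr\big(K_{\rm bit}\ge c\,T/\log T\big)\ge1-1/T.$$

*(ii) If $H\ge7$ and $\rho>1/\kappa_{H-1}$, the same bound holds from both starts for some recirculated transformer and input. The transformer has hidden size $H$, convex mixing, and one loop layer whose attention weights depend only on positions. Its loop map is a smooth $\rho$-contraction on a ball containing all iterates.*

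Together, the theorems identify the largest contraction rate at which rounding can preserve fast exact convergence.

**Corollary 1 (The critical rate).** *Let $H\ge2$. Consider the rates $\rho$ for which some rounding rule, with $N$ independent of $T$, gives $K_{\rm bit}=O(\log T)$ from the ideal start with probability at least $1/2$, uniformly over strictly causal affine $\rho$-contractions. Their supremum is exactly $1/\kappa_H$. It is unchanged if $O(\log T)$ is relaxed to $o(T/\log T)$.*

**Why every quantizer pays the same factor.** A quantizer stays close to the identity, so its divergence averages to $H$. It is also piecewise constant, so its derivative consists of jumps across cell boundaries. A jump $J$ across a boundary with unit normal $\omega$ contributes $\langle J,\omega\rangle\le\|J\|$ to the divergence. The total jump per unit volume is therefore at least $H$. A small step in a random direction $\theta$ crosses the boundary at a rate proportional to $|\langle\omega,\theta\rangle|$, so it is stretched on average by at least $H\,\mathbb E|\theta_1|=\kappa_H$. Lemma B.1 makes this precise, uniformly over all quantizers. Attention can divide one discrepancy into many small steps at later tokens, and the discrepancies then multiply when $\rho\kappa_H>1$.

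### 3.4 An explicit transformer that needs every round

The constant in Theorem 2 comes from a compactness argument. Further above the threshold, the obstruction appears with explicit constants and an ordinary sliding window.

**Proposition 1 (All rounds can be necessary).** *Let $n$ be a power of two, $0<\alpha<1$ and $0<\varepsilon<\min\{\alpha,1-\alpha\}$. There is a transformer with hidden size $n+1$, one loop layer, one head, a window of two tokens and mixing coefficient $\alpha$ with the following property. For every $T\ge2$ and every $u\in\{1,\frac12,\frac14,\dots\}$, on an input that repeats one token, its loop map is an $(\alpha+\varepsilon)$-contraction on a ball containing all iterates, and coordinatewise rounding from the plain start gives*
$$\Pr(K_{\rm bit}=T-1)\ge1-T\,e^{-(\alpha-\varepsilon)\sqrt n}.$$

For $n=4096$, $\alpha=0.3$ and $\varepsilon=10^{-3}$, this probability exceeds $99\%$ at every length up to $10^6$ tokens.

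## 4 COMPARISON WITH MEASURED RATES

We ran no experiments. Table 1 places the critical rate beside the contraction estimates of Anonymous (2026, Table 10).

Table 1: Critical rate and reported per-round contraction $\hat\rho$, for the default fixed coefficient and for the mixer trained through Jacobi recirculation.

| Model | $H$ | $1/\kappa_H$ | $\hat\rho$, fixed | $\hat\rho$, trained |
|---|---|---|---|---|
| Gemma 3 1B | 1,152 | 0.037 | 0.032 | 0.222 |
| Gemma 3 4B | 2,560 | 0.025 | 0.108 | 0.299 |
| Gemma 3 12B | 3,840 | 0.020 | 0.078 | 0.385 |

All six estimates are well below one, but five exceed the critical rate, by factors of about 4 to 19. The comparison is only indicative, since $\hat\rho$ is a measured ratio of cache errors and Theorem 2 is a worst-case statement. It shows that rates of this size cannot by themselves guarantee bit-exact prefill in few rounds. Equivalently, a rate $\rho$ supports such a guarantee only when the fed-back state has at most about $\pi/(2\rho^2)$ dimensions.

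## 5 CONCLUSION

Approximating sequential recirculation in few rounds is guaranteed by any contraction rate below one. A guarantee of identical bits requires a rate of at most $1/\kappa_H\sim\sqrt{\pi/(2H)}$. Rotated stochastic rounding attains this threshold, and neither a finer grid nor a different quantizer raises it. Appendix A describes what remains open.

## REFERENCES

Luigi Ambrosio, Nicola Fusco, and Diego Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

Anonymous. Jacobi recirculation: Parallelizing recirculation with fixed-point iteration. Submitted to ICLR 2027, 2026.

Jean Bourgain, Haïm Brezis, and Petru Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.

Moses Charikar, Chandra Chekuri, Ashish Goel, Sudipto Guha, and Serge Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

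Xavier Gonzalez, Leo Kozachkov, David M. Zoltowski, Kenneth L. Clarkson, and Scott W. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

Horace He and Thinking Machines Lab. Defeating nondeterminism in LLM inference. *Connectionism*, 2025.

Cheuk Ting Li and Venkat Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

Hongyang Liu and Yitong Yin. Simple parallel algorithms for single-site dynamics. In *STOC*, 2022.

Michael C. Mozer, Shoaib Ahmed Siddiqui, Danny Sawyer, Sunny Sanyal, and Rosanne Liu. Recirculation. arXiv:2608.17981, 2026.

David R. Owen and Roberto Paroni. Optimal flux densities for linear mappings and the multiscale geometry of structured deformations. *Archive for Rational Mechanics and Analysis*, 2015.

Antonio Politi, Roberto Livi, Gian-Luca Oppo, and Raymond Kapral. Unpredictable behaviour in stable systems. *Europhysics Letters*, 1993.

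Yang Song, Chenlin Meng, Renjie Liao, and Stefano Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. In *ICML*, 2021.

Ananda Theertha Suresh, Felix X. Yu, Sanjiv Kumar, and H. Brendan McMahan. Distributed mean estimation with limited communication. In *ICML*, 2017.

*Cotangent caching: Fast and certified many-cotangent differentiation for recurrent language models.* arXiv:2612.15311, 2026.

*On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives.* arXiv:2612.06845, 2026.

## A LIMITATIONS AND FUTURE WORK

**Limitations.** We round once per token and round, whereas implementations also round intermediate activations. Theorem 1 does not cover those additional errors. The lower bounds concern Jacobi iteration. The ideal start shows that first solving the real-valued problem by another method does not help, but other algorithms for the rounded problem are not excluded. Theorem 2 keeps $N$ fixed as $T$ grows, and its constant is not explicit. Its transformer uses $2(H-1)^2$ one-dimensional heads with prescribed masks and positional scores. We do not settle the case $\rho=1/\kappa_H$.

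**Future work.** Natural next steps are a quantitative form of Lemma B.1 and a measurement of $K_{\rm bit}$ on pretrained models with deterministic kernels. The threshold also suggests testing whether recirculation through a narrow bottleneck retains its accuracy.

## B STATEMENTS AND PROOFS

Appendix B.1 proves Theorem 1. Appendix B.2 proves the stretch bound, Appendix B.3 turns it into Theorem 2(i), and Appendix B.4 builds the transformer of Theorem 2(ii). Appendix B.5 proves Proposition 1.

### B.1 Bit-exactness below the threshold

*Proof of Theorem 1.* Each rounding error is at most $u\sqrt H=(1-\rho)r/2$. Induction over positions gives $\|\bar z-z^\circ\|_\infty\le r/2$. Induction over rounds shows that the iterates stay in the ball of radius $E$ and satisfy $\|z^{(k)}-z^\circ\|_\infty\le\rho^kE+r/2$. For $k\ge k_0$, this is at most $r$.

Put $\Delta^{(k)}=z^{(k)}-\bar z$ and
$$e_k=\max_t\sup_{\|w\|=1}\mathbb E\,\big|\langle w,\Delta^{(k)}_t\rangle\big|.$$
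Then $e_{k_0}\le2r$. Summing over coordinates gives $\mathbb E\|\Delta_t^{(k)}\|\le He_k$.

*The loop map.* Let $J_{tj}=\partial_j\Phi_t(z^\circ)$. For a unit vector $w$, the contraction hypothesis gives
$$\sum_j\|J_{tj}^\top w\|=\sup_{\|v\|_\infty\le1}\Big\langle w,\sum_jJ_{tj}v_j\Big\rangle\le\rho.$$
Fix $k\ge k_0$ and let $\delta_t=\Phi_t(z^{(k)})-\Phi_t(\bar z)$. Integrating the derivative along the segment between the two arguments yields
$$\mathbb E|\langle w,\delta_t\rangle|\le\sum_j\mathbb E\big|\langle J_{tj}^\top w,\Delta_j^{(k)}\rangle\big|+\eta He_k\le(\rho+H\eta)e_k.\tag{1}$$

*The rounding.* For $U$ uniform on $[0,1)$, the map $y\mapsto u\lfloor y/u+U\rfloor$ is nondecreasing and has mean $y$. Its values at $y$ and $y'$ therefore differ in absolute value by exactly $|y-y'|$ on average. By strict causality, $\Phi_t(z^{(k)})$ and $\Phi_t(\bar z)$ are jointly independent of $Q_t$. Average first over the $U_{t,i}$, and then apply (1) conditionally on the basis:
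$$\mathbb E\big|\langle w,\Delta_t^{(k+1)}\rangle\big|\le\sum_i\mathbb E\big[|\langle w,o_{t,i}\rangle|\,|\langle o_{t,i},\delta_t\rangle|\big]\le(\rho+H\eta)\,e_k\;\mathbb E\sum_i|\langle w,o_{t,i}\rangle|.$$
The last expectation equals $\kappa_H$ for a Haar basis and is at most $\sqrt H$ for the standard basis. Hence $e_{k+1}\le qe_k$.

Distinct values of $Q_t$ are at least $u$ apart, and $k_0\ge1$. Markov's inequality and a union bound give
$$\Pr(z^{(k)}\ne\bar z)\le THe_k/u\le 2THr\,q^{k-k_0}/u.$$
Substituting $r$ proves the claim. □

### B.2 Every quantizer stretches small perturbations

Write $B_\Lambda$ for the open ball of radius $\Lambda$ about the origin of $\mathbb R^n$, and $|B_\Lambda|$ for its volume. Let $\theta$ be uniform on the unit sphere. For $\sigma>0$, put $[v]_\sigma=\|v\|$ if $\|v\|\ge\sigma$, and $[v]_\sigma=0$ otherwise.

**Lemma B.1 (Stretch bound).** *Let $n\ge2$, $N\ge1$, $\bar r>0$ and $0<\kappa<\kappa_n$. There are $\Lambda,\sigma>0$ such that every $(1,N)$-quantizer $Q$ of $\mathbb R^n$ and every $0\le h\le\bar r$ satisfy*
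$$\frac1{|B_{\Lambda+\bar r}|}\,\mathbb E_\theta\int_{B_\Lambda}\big[Q(y+h\theta)-Q(y)\big]_\sigma\,dy\ \ge\ \kappa\min\{h,\sigma\}.\tag{2}$$
*The inequality remains true when $\sigma$ is decreased.*

We use the following structure theorem (Ambrosio et al., 2000, Sections 3.9 and 4.4). If a function $F$ of bounded variation from an open ball in $\mathbb R^n$ to $\mathbb R^n$ takes finitely many values, its distributional derivative is
$$DF=(F^+-F^-)\otimes\omega\ \mathcal H^{n-1}|_{\mathcal J}.\tag{3}$$
Here $\mathcal J$ is the jump set, $\omega$ is its unit normal, $F^\pm$ are the one-sided values, and $\mathcal H^{n-1}$ is surface measure. The compactness step below is in the style of Bourgain et al. (2001). Bounding jumps by the divergence is familiar from the theory of structured deformations (Owen & Paroni, 2015).

*Proof.* Let $\Omega_i=B_{\Lambda-\bar r-i}$ for $i=1,2,3$. The ratios of these volumes to $|B_{\Lambda+\bar r}|$ tend to one as $\Lambda\to\infty$. We may therefore fix $\Lambda>\bar r+3$ such that
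$$A:=\kappa|B_{\Lambda+\bar r}|<\frac{\kappa_n}{n}\big(n|\Omega_3|-2|\Omega_2\setminus\Omega_3|\big).\tag{4}$$
Suppose that, for every $k$, (2) fails with $\sigma=1/k$ for some quantizer $Q_k$ and some $h_k\in(0,\bar r]$.

*A common codebook.* On $B_{\Lambda+\bar r}$, each $Q_k$ takes at most $N'$ values, with $N'$ independent of $k$. List them as $c_{k,1},\dots,c_{k,N'}$, allowing repetitions. They are bounded, so along a subsequence $c_{k,i}\to c_i$ for every $i$. Define $F_k(y)=c_i$, where $i$ is the least index with $Q_k(y)=c_{k,i}$.

If $c_i\ne c_{i'}$, then $\|c_{k,i}-c_{k,i'}\|$ tends to $\|c_i-c_{i'}\|$ and eventually exceeds $1/k$. Hence, uniformly in $y$ and $y'$,
$$\|F_k(y)-F_k(y')\|\le(1+o(1))\,[Q_k(y)-Q_k(y')]_{1/k}.$$
The failure of (2) now gives
$$\mathbb E_\theta\int_{B_\Lambda}\|F_k(y+h_k\theta)-F_k(y)\|\,dy\le(1+o(1))\,A\min\{h_k,1/k\}.\tag{5}$$

*Shifts of any length.* Let $0<\tau\le1$. There is a path from $0$ to $\tau e_1$ with at most $\tau/h_k+2$ steps, each of length $h_k$, that stays within distance $1+\bar r$ of the origin. Indeed, take $\lfloor\tau/h_k\rfloor$ straight steps and cover the remainder by two sides of an isosceles triangle, which is possible since $n\ge2$. Apply a Haar-random orthogonal map to this path and translate it by $y\in\Omega_1$. Each step has a uniform direction and starts in $B_\Lambda$. The triangle inequality and (5) yield, uniformly in $\tau$,
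$$\mathbb E_\theta\int_{\Omega_1}\|F_k(y+\tau\theta)-F_k(y)\|\,dy\le(1+o(1))\,A\,(\tau+2/k).\tag{6}$$

*Compactness.* Convolve $F_k$ with a smooth radial probability density supported in $B_\tau$. By (6), this changes $F_k$ in $L^1(\Omega_1)$ by at most $(1+o(1))A(\tau+2/k)$. For fixed $\tau$, the convolutions are uniformly bounded and uniformly Lipschitz on $\Omega_1$. Thus $(F_k)$ is totally bounded in $L^1(\Omega_1)$, and a subsequence converges to some $F$. Almost everywhere, $F$ takes values in $\{c_1,\dots,c_{N'}\}$ and $\|F(y)-y\|\le1$. Passing to the limit in (6) gives
$$\mathbb E_\theta\int_{\Omega_2}\frac{\|F(y+\tau\theta)-F(y)\|}{\tau}\,dy\le A\qquad(0<\tau\le1).$$
As $\tau\to0$, the difference quotients converge to $\partial_\theta F$ as distributions. Lower semicontinuity of total variation and Fatou's lemma give $\mathbb E_\theta|\partial_\theta F|(\Omega_2)\le A$. In particular, $\partial_\theta F$ is a finite measure for a basis of directions, so $F$ has bounded variation on $\Omega_2$.

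*The divergence.* By (3) and $\mathbb E|\langle\omega,\theta\rangle|=\kappa_n/n$,
$$A\ge\mathbb E_\theta|\partial_\theta F|(\Omega_2)=\frac{\kappa_n}{n}\int_{\mathcal J}\|F^+-F^-\|\,d\mathcal H^{n-1}\ge\frac{\kappa_n}{n}\,|\operatorname{div}F|(\Omega_2).$$
Choose a smooth function $0\le\zeta\le1$ with compact support in $\Omega_2$, equal to one on $\Omega_3$, and with $\|\nabla\zeta\|\le2$. Then
$$|\operatorname{div}F|(\Omega_2)\ge-\int\langle F,\nabla\zeta\rangle=n\int\zeta-\int\langle F(y)-y,\nabla\zeta\rangle\ge n|\Omega_3|-2|\Omega_2\setminus\Omega_3|.$$
This contradicts (4). Finally, decreasing $\sigma$ can only increase the left side of (2) and decrease its right side. □

### B.3 Discrepancies survive above the threshold

**Purpose and scope.** We analyze a random model that serves for both parts of Theorem 2. Take $n=H$ for part (i) and $n=H-1$ for part (ii). Let $P$ project onto the last $n$ coordinates, and identify $\mathbb R^n$ with that subspace. Both constructions can be rescaled, so we assume $R=1$. We first fix the quantizers $Q_t$ and randomize only the model.

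**Constants.** Choose $\lambda'<\lambda<\rho$ and $0<\kappa<\kappa_n$ with $\mu:=\kappa\lambda'>1$. Put $\bar r=2/(1-\rho)$, and take $\Lambda,\sigma$ from Lemma B.1. Decrease $\sigma$ until $N'|B_\sigma|\le|B_{\Lambda+\bar r}|/2$, where $N'$ bounds the number of values of a quantizer on $B_{\Lambda+\bar r}$. Set
$$W=\lceil2\bar r/\sigma\rceil,\qquad \varepsilon=\min\{\rho-\lambda,\ (\lambda-\lambda')\sigma/\bar r\}.$$
Choose $\gamma\in(0,1/4]$ so that $\mu':=\mu(1-2\gamma W)>1$. All these constants depend only on $H$, $N$ and $\rho$.

**The model.** Split the positions into consecutive blocks $0,\dots,G-1$ of length $\ell=\lceil C\log T\rceil$, where $G=\lfloor T/\ell\rfloor$ and $C$ is a large constant. Positions in block $0$, and any leftover positions, have no parents. Every other position $t$ draws $W$ parents $\pi_{t,1},\dots,\pi_{t,W}$ uniformly with replacement from the preceding block. It also draws $W$ Haar-random orthogonal $n\times n$ matrices $O_{t,i}$. Let
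$$A_{tj}=\frac1W\sum_{i:\,\pi_{t,i}=j}O_{t,i},\qquad\text{so that}\qquad\sum_j\|A_{tj}\|_{\rm op}\le1.$$
Every position draws $\beta_t$ uniformly from $B_{\Lambda+\bar r}$. All draws are independent. Put $b_t=\beta_t$ if $n=H$, and $b_t=(a,\beta_t)$ for a constant $a$ if $n=H-1$. The model is
$$\Phi_t(z)=b_t+\sum_{j<t}A_{tj}\big(g_j(z_j)-g_j(b_j)\big).\tag{7}$$
The maps $g_j$ take values in $\mathbb R^n$ and may depend on the draws at positions up to $j$. We require only that
$$\|Dg_j(z)-\lambda P\|_{\rm op}\le\varepsilon\quad\text{whenever }\|z-b_j\|\le\bar r/2.\tag{8}$$
The exact fixed point of (7) is $z^\circ=b$.

**Lemma B.2 (Survival).** *Suppose (8) holds and $z_t^{(0)}=Q_t(b_t)$ on block $1$. For a large enough constant $C$ and all large $T$, we have $K_{\rm bit}\ge G-1$ with probability at least $1-1/T$ over the model.*

*Proof.* Define $\hat z_t=b_t$ on block $0$, and $\hat z_t=Q_t(\Phi_t(\hat z))$ afterwards. Each block depends only on the preceding one, so $z^{(k-1)}=\hat z$ on block $k$ for $1\le k\le G-1$. It suffices to show that $\hat z\ne\bar z$ on block $G-1$.

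Since $\lambda+\varepsilon\le\rho$ and $1+\rho\bar r/2=\bar r/2$, induction keeps both $\hat z_t$ and $\bar z_t$ within $\bar r/2$ of $b_t$. Define
$$m_t=[P(\hat z_t-\bar z_t)]_\sigma\in\{0\}\cup[\sigma,\bar r],\qquad v_t=g_t(\hat z_t)-g_t(\bar z_t).$$
By (8), $\|v_t-\lambda P(\hat z_t-\bar z_t)\|\le\varepsilon\bar r\le(\lambda-\lambda')\sigma$. Consequently,
$$\lambda'm_t\le\|v_t\|\le\bar r.\tag{9}$$
Let $Q'_t=Q_t$ if $n=H$, and $Q'_t(y)=PQ_t(a,y)$ otherwise. In both cases, $Q_t'$ is a $(1,N)$-quantizer of $\mathbb R^n$.

*One position.* Fix $t$ in a block $k\ge1$. Condition on the draws $\mathcal F$ of earlier blocks and on the parents of $t$. We have $m_t=[Q'_t(y+\delta)-Q'_t(y)]_\sigma$, where
$$y=P\Phi_t(\bar z),\qquad\delta=\frac1W\sum_{i=1}^WO_{t,i}\,v_{\pi_{t,i}}.$$
Both $y-\beta_t$ and $\delta$ have norm at most $\bar r$, and neither depends on $\beta_t$. Given also the matrices $O_{t,i}$, the point $y$ is therefore uniform on a translate of $B_{\Lambda+\bar r}$ that contains $B_\Lambda$. Restricting its integral to $B_\Lambda$ gives a lower bound that depends on the matrices only through $\delta$. The law of $\delta$ is rotation invariant, so Lemma B.1 gives
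$$\mathbb E[m_t\mid\mathcal F,\pi_t]\ge\kappa\,\mathbb E\big[\min\{\|\delta\|,\sigma\}\mid\mathcal F,\pi_t\big].$$
Fix $i$, and let $\delta'$ be obtained from $\delta$ by negating $O_{t,i}$. It has the same conditional law as $\delta$, and $\|\delta-\delta'\|=2\|v_{\pi_{t,i}}\|/W\le\sigma$. Hence
$$\min\{\|\delta\|,\sigma\}+\min\{\|\delta'\|,\sigma\}\ge2\|v_{\pi_{t,i}}\|/W.$$
Together with (9), this gives
$$\mathbb E[m_t\mid\mathcal F,\pi_t]\ge\frac\mu W\,m_{\pi_{t,i}}\qquad\text{for every }i.\tag{10}$$

*One block.* Let $S_k$ be the sum of $m_t$ over block $k$, and suppose $S_{k-1}\ge\gamma\sigma\ell$. Every nonzero $m_j$ is at least $\sigma$. We can thus choose, as a function of $\mathcal F$, a set $I$ in block $k-1$ with
$$|I|\le\lceil\gamma\ell\rceil\le2\gamma\ell,\qquad\sum_{j\in I}m_j\ge\gamma\sigma\ell.$$
For $j\in I$, consider the event that exactly one of the $W$ parent draws of $t$ falls in $I$, and that it equals $j$. These events are disjoint, and each has probability
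$$\frac W\ell\Big(1-\frac{|I|}\ell\Big)^{W-1}\ge\frac W\ell(1-2\gamma W).$$
Summing (10) over them gives $\mathbb E[m_t\mid\mathcal F]\ge\mu'\gamma\sigma$. Given $\mathcal F$, the $m_t$ in block $k$ are independent and lie in $[0,\bar r]$. Hoeffding's inequality yields
$$\Pr(S_k<\gamma\sigma\ell\mid\mathcal F)\le\exp\big(-2\ell(\mu'-1)^2\gamma^2\sigma^2/\bar r^2\big).$$

*The first block.* Here $m_t=[\beta_t-Q'_t(\beta_t)]_\sigma$. It vanishes only if $\beta_t$ is within $\sigma$ of one of at most $N'$ codewords, which has probability at most $1/2$. Thus $\mathbb Em_t\ge\sigma/2\ge2\gamma\sigma$, and
$$\Pr(S_0<\gamma\sigma\ell)\le\exp(-2\ell\gamma^2\sigma^2/\bar r^2).$$

For large $C$, both failure bounds are at most $T^{-2}$. A union bound over the first block that fails gives $S_{G-1}>0$ with probability at least $1-1/T$. □

*Proof of Theorem 2(i).* Take $g_j(z)=\lambda z$. Then (7) is an affine $\rho$-contraction, and the ideal start meets the hypothesis of Lemma B.2. The lemma holds for every value of the seed. By Fubini's theorem, some fixed model has $K_{\rm bit}\ge G-1\ge cT/\log T$ with probability at least $1-1/T$ over the seed. □

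Corollary 1 follows from this bound and from Theorem 1 with $\eta=0$ and $E=r$.

### B.4 Realization by a recirculated transformer

**Normalization near a large coordinate.** Let $n=H-1$, and let $e_0$ be the coordinate vector removed by $P$. For $a>0$, the map $\nu(h)=aPh/\|h\|$ is an RMS normalization with constant gain, followed by $P$. Put
$$\Psi(x,z)=\frac{Pw}{\|w\|},\qquad w=(1-\alpha)\frac x{\|x\|}+\alpha\frac z{\|z\|}.$$
Then $\nu(\mathcal M(x,z))=a\Psi(x/a,z/a)$. The map $\Psi$ is smooth near $(e_0,e_0)$, vanishes at that point, and has derivative $((1-\alpha)P,\alpha P)$ there. Hence, as $a\to\infty$,
$$\nu(\mathcal M(x,z))-(1-\alpha)Px-\alpha Pz\longrightarrow0\tag{11}$$
together with its first derivatives, uniformly for $x$ and $z$ within any fixed distance of $ae_0$.

*Proof of Theorem 2(ii).* The constants $\kappa_n$ increase with $n$, and $\kappa_6=32/(5\pi)>2$. For $H\ge7$, we may therefore take $\lambda<1/2$ in Appendix B.3. Set $\alpha=2\lambda$.

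*The layer.* The layers up to $d$ are identities, so the $x_t$ are the input embeddings. The loop is one pre-normalized residual attention layer whose feedforward block is zero. For each pair $(i,i')$ of the last $n$ coordinates, it has two one-dimensional heads. Both read coordinate $i'$ of $\nu$ and write to coordinate $i$, with signs $+$ and $-$.

At position $t$, the head with sign $\pm$ gives weight $\frac12\max\{\pm(A_{tj})_{ii'},0\}$ to each $j<t$, and the remaining weight to $t$. These weights form a probability vector, so masks and positional softmax scores realize them. The source pass reads rewritten values at earlier positions and computes the value at $t$ from $x_t$. Adding the heads gives
$$\Phi_t(z)=x_t+\frac12\sum_{j<t}A_{tj}\big(\nu(\mathcal M(x_j,z_j))-\nu(x_t)\big).\tag{12}$$

*The input.* We choose $x_t=(a,\xi_t)$ recursively so that $\Phi_t(b)=b_t$. This requires
$$\xi_t=\beta_t-\frac12\sum_jA_{tj}\,\nu(\mathcal M(x_j,b_j))+\frac12\sum_jA_{tj}\,\nu(a,\xi_t).$$
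The map $\xi\mapsto\nu(a,\xi)=a\xi/\sqrt{a^2+\|\xi\|^2}$ is $1$-Lipschitz and vanishes at zero. The right side is thus a contraction in $\xi_t$, and the equation has a unique solution.

Put $\Lambda_1=\Lambda+\bar r$ and $X=(3\Lambda_1+1)/\alpha$. Take $a$ large enough that the error in (11) is at most one within distance $X$ of $ae_0$. If $\|\xi_j\|\le X$ for all $j<t$, the equation gives
$$\|\xi_t\|\le2\Lambda_1+(1-\alpha)X+\alpha\Lambda_1+1\le X.$$
So all $\xi_t$ are bounded by $X$, uniformly in $T$ and in the draws.

*Contraction and survival.* Equation (12) now has the form (7), with $g_j(z)=\frac12\nu(\mathcal M(x_j,z))$. This map depends only on draws at positions up to $j$. Let $E=\max\{\bar r/2,\ X+\Lambda_1\}$. By (11), for large $a$ the derivative bound in (8) holds whenever $\|z-b_j\|\le E$. Hence $\Phi$ is a smooth $\rho$-contraction on the ball of radius $E$ about $b$. This ball contains $x$, and the rounded map preserves it because $\rho E+1\le E$.

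Since $\mathcal M(x_j,x_j)=x_j$, the plain source states are $\Phi(x)$. On block $0$ we have $x_t=b_t$, so on block $1$ we have $\Phi_t(x)=b_t$. Both starts therefore meet the hypothesis of Lemma B.2 and produce the same sequence $\hat z$. Fubini's theorem completes the proof as before. □

### B.5 A sliding-window example

*Proof of Proposition 1.* Let $V$ be an orthogonal $n\times n$ Hadamard matrix, with entries $\pm1/\sqrt n$. For every $v$, each coordinate of $v=V^\top Vv$ is at most $\|Vv\|_1/\sqrt n$ in absolute value. Thus
$$\|Vv\|_1\ge u\sqrt n\qquad\text{for every nonzero }v\in u\mathbb Z^n.\tag{13}$$

Give every token the embedding $x=(a,e_1)$, where $a$ is a large integer. The loop layer has one head with zero scores, value map $\nu$, output matrix $2V$ and window $\{t-1,t\}$. Its feedforward block is zero. Then
$$\Phi_0=x+2V\nu(x),\qquad\Phi_t(z)=x+V\nu(x)+V\nu(\mathcal M(x,z_{t-1}))\quad(t\ge1).$$

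Put $Y=(4+\sqrt n)/(1-\alpha)$. Choose $a$ so that, within distance $Y$ of $ae_0$, the error in (11) is at most one and its derivative in $z$ has norm at most $\varepsilon/\sqrt n$. This choice does not depend on $u$ or $T$. The map $\Phi$ is then an $(\alpha+\varepsilon)$-contraction on this ball. The leading coordinate $a$ lies on the grid and is never changed by rounding. If $\|Pz_{t-1}\|\le Y$, then
$$\|PQ_t(\Phi_t(z))\|\le4+\alpha Y+\sqrt n=Y.$$
All iterates and $\bar z$ therefore stay in the ball.

Let $\hat z_0=x=Q_0(x)$ and $\hat z_t=Q_t(\Phi_t(\hat z))$ for $t\ge1$. From the plain start, $z_t^{(t-1)}=\hat z_t$ for all $t\ge1$. Let $\delta_t$ be the difference between the two arguments of $Q_t$ that produce $\hat z_t$ and $\bar z_t$. Given the seeds of earlier positions,
$$\Pr(\hat z_t=\bar z_t)=\prod_i\max\{1-|\delta_{t,i}|/u,\,0\}\le e^{-\|\delta_t\|_1/u}.$$
At $t=0$, we have $\|\delta_0\|_1=2\sqrt n\,a/\|x\|\ge u\sqrt n$. For $t\ge1$, suppose $v=P(\hat z_{t-1}-\bar z_{t-1})\ne0$. Then $\|\delta_t-\alpha Vv\|\le\varepsilon\|v\|/\sqrt n$. Using $\|v\|\le\|Vv\|_1$ and (13), we obtain
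$$\|\delta_t\|_1\ge\alpha\|Vv\|_1-\varepsilon\|v\|\ge(\alpha-\varepsilon)\,u\sqrt n.$$
A union bound over the first position of agreement shows that $\hat z_{T-1}\ne\bar z_{T-1}$ with probability at least $1-Te^{-(\alpha-\varepsilon)\sqrt n}$. On this event $z^{(T-2)}\ne\bar z$, so $K_{\rm bit}=T-1$. □
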